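# A Short Proof of the Oracle Bounds for Adaptive Search with Multi-Class Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newstadt, Mu, Wei, How and Hero quantified the value of knowing target importance in sparse search through upper and lower bounds on the cost of an oracle policy. We give a short, self-contained proof of these bounds. The Cauchy–Schwarz inequality determines the oracle cost in each scene, and an exact identity shows that the mean cost exceeds the lower bound by a damped variance of the number of targets. Both bounds follow at once, the upper one in a sharper form, and the bounds for the location-only oracle become a special case. A separate reflection argument proves the companion result that sensing effort reduces misclassification, without the original assumption of equal variances.

## I. Introduction

This paper concerns the division of a sensing budget over a large scene in which (a) few locations hold targets and (b) the targets differ in importance. A coastal radar, for instance, may need a far better estimate of a drifting lifeboat than of a buoy. The natural benchmark is an oracle that is told the class of every location before it spends anything.

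Earlier work by Bashan, Raich and Hero [2] and by Wei and Hero [3] developed allocation policies for a single target class. In that setting the oracle divides its budget evenly among the targets, and Jensen's inequality bounds its cost from below [4, Sec. III-B]. Oracle bounds for moving targets appear in [5].

Newstadt, Mu, Wei, How and Hero [1] introduced target classes of varying importance (see also [6]). Their main analytical result, [1, Prop. 3], encloses the oracle cost between two closed-form expressions. Its proof, the only one known to us, draws on five appendices. The cost is first rewritten with posterior class probabilities, which are then averaged out. The optimal allocation is found by sorting the locations and analyzing a threshold function taken from [3]. The resulting cost is expanded in multinomial moments and bounded with a Taylor-remainder lemma.

We prove the same result with no posterior class probabilities, sorting, thresholds, multinomial moments or derivatives. From [1] we retain the plan of evaluating the cost scene by scene and conditioning on the number of targets. The allocation step uses the classical Cauchy–Schwarz derivation of square-root allocation in stratified sampling [7], [8]. The averaging step computes a Jensen gap exactly. Bounding such a gap by a variance is a general idea, and the inequality of Liao and Berg [9] would also yield our sharper constant. Here two cross-multiplications suffice.

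This paper also reproves the misclassification result [1, Prop. 2], whose original proof locates the decision boundaries and differentiates across them. We instead combine Blackwell's principle that added noise cannot help [10] with a reflection about the classifier's threshold.

Section II sets up the model and the objective, Section III states and compares the bounds, and Section IV concludes. Proofs are in the appendices, and the main result needs only Appendices I and III. Propositions 1–5 are numbered to match those of [1].

## II. Model

We use the model of [1]. Each of $N$ locations has a class $C_i$ in a finite set $\{1,2,\dots\}$ and an amplitude $X_i$. The pairs $(C_i,X_i)$ are i.i.d., with $\Pr(C_i=c)=p_c$ and $\bar p_1=1-p_1>0$. Class 1 is empty and has $X_i=0$. A location of class $c>1$ is a *target* and has $X_i\sim\mathrm{Normal}(\mu_c,\sigma_c^2)$. The importances of the classes satisfy
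$$0=h(1)<h(2)\le h(3)\le\cdots .$$

In stage $t=1,\dots,T$, an effort $\lambda_i(t-1)\ge 0$ at location $i$ produces the observation
$$y_i(t)=X_i+\frac{n_i(t)}{\sqrt{\lambda_i(t-1)}}. \tag{1}$$
The noises $n_i(t)$ are i.i.d. $\mathrm{Normal}(0,\nu^2)$ and independent of the scene. Zero effort produces no observation. Let $\boldsymbol Y(t)$ be the record of the first $t$ stages, including the efforts used.

A policy $\boldsymbol\lambda$ chooses each effort from the record so far, and an oracle policy may also consult $\boldsymbol C=(C_1,\dots,C_N)$. The totals $\bar\lambda_i=\sum_t\lambda_i(t)$ must sum to the budget $\Lambda>0$. Prescribing per-stage budgets does not restrict an oracle, since it can spread its totals proportionally over the stages.

### A. Objective function

Let $\hat X_i^{(c)}(t)=\mathbb E[X_i\mid \boldsymbol Y(t),C_i=c]$. The cost of a policy is its importance-weighted squared error,
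$$J_T(\boldsymbol\lambda)=\mathbb E\Bigg[\sum_{i:\,C_i>1}h(C_i)\big(X_i-\hat X_i^{(C_i)}(T)\big)^2\Bigg]. \tag{2}$$

**Proposition 1.** For every policy, with or without access to $\boldsymbol C$,
$$J_T(\boldsymbol\lambda)=\nu^2\,\mathbb E\Bigg[\sum_{i:\,C_i>1}\frac{h(C_i)}{\nu^2/\sigma_{C_i}^2+\bar\lambda_i}\Bigg]. \tag{3}$$

*Proof:* See Appendix I.

When the efforts depend only on $\boldsymbol C$, this is [1, Lemma 1]. When they depend only on the record, conditioning on $\boldsymbol Y(T-1)$ turns it into [1, Prop. 1].

Effort also improves classification. Consider a policy without access to $\boldsymbol C$, and fix a threshold $\epsilon$. The classifier of [1] declares class 1 if $y_i(t)<\epsilon$, and otherwise declares a class of largest posterior probability. Let $q_i(t)$ be its error probability given $\boldsymbol Y(t-1)$.

**Proposition 2.** If $0\le\epsilon<\hat X_i^{(c)}(t-1)$ for all $c>1$, then $q_i(t)$ is strictly decreasing in $\lambda_i(t-1)>0$.

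*Proof:* See Appendix II.

In [1], monotonicity is shown for $\epsilon=0$ and equal target variances, and is conjectured to hold more widely. We need equal variances only for the closed-form bounds of the next section.

**Assumption 1.** All target classes have the same prior variance $\sigma_0^2$. We write $c_0=\nu^2/\sigma_0^2$.

## III. Performance Bounds

The bounds involve three random quantities:
$$K=|\{i:C_i>1\}|,\qquad S=\sum_{i=1}^N\sqrt{h(C_i)},\qquad D=\Lambda+c_0K .$$
The count $K$ is binomial, with mean $\bar K=N\bar p_1$ and variance $\bar Kp_1$. We put $\bar D=\Lambda+c_0\bar K$.

### A. Full oracle policy

The full oracle $\boldsymbol\lambda^o$ knows $\boldsymbol C$ and minimizes the sum in (3) in every scene. Define
$$m_1=\mathbb E\big[\sqrt{h(C_i)}\,\big|\,C_i>1\big],\qquad m_2=\mathbb E\big[h(C_i)\,\big|\,C_i>1\big],$$
$$v=m_2-m_1^2,\qquad \beta=\Lambda m_1^2-c_0v=(\Lambda+c_0)m_1^2-c_0m_2 .$$
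In this notation, the budget condition of [1] reads as follows.

**Assumption 2.**

(a) With probability one, $\Lambda\ge c_0\big(S/\sqrt{h(2)}-K\big)$. Equivalently, $D\sqrt{h(2)}\ge c_0S$.

(b) $\Lambda\ge c_0(m_2/m_1^2-1)$. Equivalently, $\beta\ge0$.

The lower and upper bounds of [1, Prop. 3] are
$$L=\frac{\nu^2\bar K}{\bar D}\big(m_2+(\bar K-1)m_1^2\big),\qquad U=L+\frac{\nu^2\beta\bar Kp_1}{\Lambda^2}. \tag{4}$$

**Proposition 3.** Under Assumptions 1 and 2,
$$L\;\le\; J_T(\boldsymbol\lambda^o)\;\le\; L+\frac{\nu^2\beta\bar Kp_1}{\bar D^2}\;\le\; U. \tag{5}$$
In particular, for some $\theta\in[0,p_1]$,
$$J_T(\boldsymbol\lambda^o)=\frac{\nu^2\bar K}{\bar D}\big(m_2+(\bar K-1+\theta)m_1^2\big). \tag{6}$$

*Proof:* See Appendix III.

Since $\beta\le\Lambda m_1^2$, the quantity $U$ also has the form (6), with $0\le\theta\le p_1\bar D/\Lambda$. This is the $O(1)$ term of [1], and it is bounded at a fixed budget per location $\Lambda/N$. For the cost itself, (6) bounds that term by 1 uniformly in all parameters. The proof also shows that $J_T(\boldsymbol\lambda)\ge L$ for every policy, even without Assumption 2(a).

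Condition 2(a) involves the random scene. The proof in [1] applies it to every scene inside an expectation, which is why we state it with probability one. It cannot be omitted from the upper bound, as an example in Appendix III shows.

### B. Location-only oracle policy

The location-only oracle $\boldsymbol\lambda^{lo}$ gives effort $\Lambda/K$ to each target, whatever its class.

**Proposition 4.** Under Assumption 1,
$$\frac{\nu^2\bar K^2m_2}{\bar D}\;\le\; J_T(\boldsymbol\lambda^{lo})\;\le\;\frac{\nu^2\bar K^2m_2}{\bar D}+\frac{\nu^2m_2\bar Kp_1}{\Lambda}. \tag{7}$$
Moreover, $J_T(\boldsymbol\lambda^{lo})=\nu^2\bar K(\bar K+\theta')m_2/\bar D$ for some $\theta'\in[0,p_1]$.

*Proof:* See Appendix IV.

### C. Uniform policy

The baseline $\boldsymbol\lambda^u$ gives effort $\Lambda/N$ to every location.

**Proposition 5.** Under Assumption 1,
$$J_T(\boldsymbol\lambda^u)=\frac{\nu^2\bar Km_2}{c_0+\Lambda/N}.$$

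*Proof:* Every denominator in (3) equals $c_0+\Lambda/N$, and $\mathbb E\sum_i h(C_i)=\bar Km_2$. ∎

### D. Comparisons of bounds

Under Assumptions 1 and 2, dividing the three costs gives
$$\frac{J_T(\boldsymbol\lambda^u)}{J_T(\boldsymbol\lambda^o)}=\frac{\bar D}{\Lambda+Nc_0}\cdot\frac{Nm_2}{m_2+(\bar K-1+\theta)m_1^2},\qquad
\frac{J_T(\boldsymbol\lambda^u)}{J_T(\boldsymbol\lambda^{lo})}=\frac{\bar D}{\Lambda+Nc_0}\cdot\frac{N}{\bar K+\theta'}.$$
Replacing $\theta$ and $\theta'$ by zero recovers the upper bounds on the gains in [1, Sec. III-D].

The value of knowing the classes as well as the locations is
$$\frac{J_T(\boldsymbol\lambda^{lo})}{J_T(\boldsymbol\lambda^o)}=\frac{(\bar K+\theta')m_2}{m_2+(\bar K-1+\theta)m_1^2}\;\longrightarrow\;\frac{m_2}{m_1^2}\qquad(N\to\infty).$$
The limit holds for fixed priors and importances, along any budgets that satisfy Assumption 2.

## IV. Conclusion

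The bounds of [1] for both oracles follow from the Cauchy–Schwarz inequality and the single identity (11) below. That identity also shrinks the gap between the bounds by the factor $(\Lambda/\bar D)^2$. The misclassification result follows from a reflection, for arbitrary target variances and a range of thresholds. Target means below the threshold are not covered by this argument.

## Appendix I. Proof of Proposition 1

Given $\boldsymbol C$ and the observations, all efforts are determined. By (1), the likelihood of the amplitudes is therefore proportional to
$$\prod_{i,t}\exp\!\Big(-\frac{\lambda_i(t-1)\,(y_i(t)-X_i)^2}{2\nu^2}\Big),$$
with one factor for each observation taken. Multiply by the independent Gaussian priors. The posterior of a target amplitude $X_i$ is then Gaussian with precision $1/\sigma_{C_i}^2+\bar\lambda_i/\nu^2$.

This posterior depends only on $C_i$ and the record, so its mean is $\hat X_i^{(C_i)}(T)$. The conditional squared error is the reciprocal of the precision, and substitution in (2) gives (3). ∎

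## Appendix II. Proof of Proposition 2

Condition on $\boldsymbol Y(t-1)$, and let $\pi_c$ be the conditional probability of class $c$. Let $f_c$ be $\pi_c$ times the density of $y_i(t)-\epsilon$ under class $c$ and effort $\lambda$. By Appendix I these densities are Gaussian. Their centers are positive for $c>1$ and nonpositive for $c=1$.

Define the even function
$$g(z)=\max_c\,\big(f_c(|z|)-f_1(|z|)\big)\ge0 .$$
The error probability $q(\lambda)$ satisfies
$$1-q(\lambda)=\int_{-\infty}^0f_1+\int_0^\infty\max_cf_c=\pi_1+\frac12\int_{\mathbb R}g .$$
The positions of the centers give $f_c(z)\le f_c(|z|)$ for $c>1$ and $f_1(z)\ge f_1(|z|)$. Hence $f_c-f_1\le g$ on all of $\mathbb R$, for every $c$.

Lowering the effort to $\lambda'<\lambda$ convolves each $f_c$ with the centered Gaussian density $\varphi$ of variance $\nu^2/\lambda'-\nu^2/\lambda$. Since $g*\varphi$ is even and has the same integral as $g$,
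$$1-q(\lambda')=\pi_1+\int_0^\infty\max_c\big[(f_c-f_1)*\varphi\big]\le\pi_1+\int_0^\infty g*\varphi=1-q(\lambda).$$

The inequality is strict because $(f_c-f_1)*\varphi<g*\varphi$ everywhere, for each $c$. Indeed, if $c>1$ and $\pi_c>0$, then $f_c-f_1<g$ on $(-\infty,0)$. At least one such class exists, and its right tail dominates that of $f_1$, so $g(z)>0$ for large $z$. Every other class therefore has $(f_c-f_1)*\varphi\le0<g*\varphi$. ∎

## Appendix III. Proof of Proposition 3

Fix a scene. The numbers $c_0+\bar\lambda_i$, summed over the targets, total at most $D$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{i:\,C_i>1}\frac{h(C_i)}{c_0+\bar\lambda_i}\;\ge\;\frac{S^2}{D}. \tag{8}$$
Both sides vanish if $K=0$. Otherwise, equality holds exactly when the targets receive
$$\bar\lambda_i=\frac{D\sqrt{h(C_i)}}{S}-c_0 . \tag{9}$$
These efforts sum to $\Lambda$ and are nonnegative by Assumption 2(a). They are thus the oracle's allocation, and (3) gives $J_T(\boldsymbol\lambda^o)=\nu^2\,\mathbb E[S^2/D]$.

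Given the target locations, $S$ is a sum of $K$ independent terms of mean $m_1$ and variance $v$. Hence $\mathbb E[S^2\mid K]=Kv+K^2m_1^2$. Setting
$$r(k)=\frac{v+m_1^2k}{\Lambda+c_0k},$$
we have $\mathbb E[S^2/D]=\mathbb E[K\,r(K)]$ and $L=\nu^2\bar K\,r(\bar K)$.

Cross-multiplication shows that
$$r(K)-r(\bar K)=\frac{\beta\,(K-\bar K)}{D\bar D},\qquad \frac KD-\frac{\bar K}{\bar D}=\frac{\Lambda\,(K-\bar K)}{D\bar D}. \tag{10}$$
Apply these two identities in turn, using $\mathbb E[K-\bar K]=0$:
$$
\begin{aligned}
\mathbb E\Big[\frac{S^2}{D}\Big]-\frac{L}{\nu^2}
&=\mathbb E\big[K\big(r(K)-r(\bar K)\big)\big]\\
&=\frac{\beta}{\bar D}\,\mathbb E\Big[(K-\bar K)\frac KD\Big]
=\frac{\beta}{\bar D^2}\,\mathbb E\Big[\frac{\Lambda}{D}\,(K-\bar K)^2\Big].
\end{aligned}\tag{11}
$$
Since $0<\Lambda/D\le1$, the last expectation lies between $0$ and $\operatorname{var}K=\bar Kp_1$. Together with $\beta\ge0$ and $\bar D\ge\Lambda$, this proves (5). Then (6) follows from $\beta\le\bar Dm_1^2$. ∎

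*Remark (the role of Assumption 2(a)).* Neither (8) nor (11) uses Assumption 2, so under 2(b) alone every policy costs at least $L$.

For the upper bound, take $N=2$, $c_0=1$, $\Lambda=1/4$, and two equally likely target classes of importance 1 and 9. Then $\beta=0$, so $U=L=\nu^2\,\mathbb E[S^2/D]$. In a scene with one target of each class, (9) asks for the negative effort $-7/16$. Thus (8) is strict there, and $J_T(\boldsymbol\lambda^o)>U$. This holds for every $\bar p_1>0$, although 2(a) fails with arbitrarily small probability as $\bar p_1\to0$.

## Appendix IV. Proof of Proposition 4

Given the target locations, the denominators in (3) are fixed under $\boldsymbol\lambda^{lo}$, and each numerator has mean $m_2$. The cost is therefore unchanged if every target class is assigned importance $m_2$.

With these importances, $m_1^2=m_2$ and $\beta=\Lambda m_2$. Assumption 2 then holds for every $\Lambda>0$, and the allocation (9) equals $\Lambda/K$. So $\boldsymbol\lambda^{lo}$ is the full oracle of the modified problem, and both claims follow from Proposition 3. ∎
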